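# A Short Proof of Intervention Target Recovery in the Presence of Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the recovery of unknown soft intervention targets in linear structural equation models with latent variables. The main theorem of Varici et al. [2022] states that differences of marginal precision matrices, computed only on the nodes affected by the interventions, reveal the effective targets and their non-intervened parents and spouses with probability 1. We give a short, self-contained proof. The key step is a geometric series that writes each entry of a marginal precision matrix as a sum over $d$-connecting walks in which no terms cancel. This one identity shows both which entries stay fixed and which ones change. A Schur complement then confines the search to the affected nodes. The proof needs no faithfulness assumption and holds for all admissible noise variances and almost all edge weights. A three-node example shows that the exceptional weights cannot be removed, even under the faithfulness assumption of the original statement.

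## 1 INTRODUCTION

Data on a causal system are often collected in several settings that differ in a few local mechanisms. When the system is modeled by a directed acyclic graph (DAG), such a difference is a *soft intervention*, and the nodes whose mechanisms differ are its *targets*. The targets are frequently unknown, and finding them can matter more than learning the whole graph.

Latent variables limit what can be found, since a node confounded with a target may be indistinguishable from a target. What remains identifiable is a graphically defined superset, the *effective intervention targets* [Jaber et al., 2020]. For linear structural equation models (SEMs), the PreDITEr algorithm of Varici et al. [2022] recovers this set. It finds the nodes whose diagonal precision entries change, and then compares marginal precision matrices on subsets of these nodes only.

The algorithm is simple, but its analysis uses separate tools to show that an entry changes, that an entry stays fixed, and that the affected nodes suffice. This leads to our question: **can the correctness of the algorithm be read from a single formula for the marginal precision matrix?**

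**Our Contributions:** We give such a formula and use it to prove the recovery theorem of Varici et al. [2022, Theorem 2], including its claim about parents and spouses. Their characterization of the effective targets (their Theorem 1) takes two lines along the way. The only fact about graphical models that we import is the description of $d$-separation by walks. We do not use their faithfulness assumption, and the targets need not be observed.

The original theorem holds "with probability 1" but does not name a distribution. We prove it for every distribution of the edge weights that has a density, with the noise variances fixed arbitrarily. Section 6 shows that the other possible reading, a guarantee for every parameter value satisfying their faithfulness assumption, is false.

To our knowledge, the argument of Varici et al. [2022] is the only earlier proof. The two compare as follows.

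| Step | Varici et al. [2022] | This paper |
|---|---|---|
| An entry changes | Marginal SEM formulas of Ghoshal et al. [2021], ancestry of latent nodes on inducing paths, inversion of a matrix with a nonzero band, faithfulness | A coefficient of the series changes |
| An entry stays fixed | Invariance of conditional distributions, results of Pourahmadi [2011] and Wang et al. [2018] | No term of the same series changes |
| Adjacency in the ancestral graph | Inducing path theorem of Richardson and Spirtes [2002] | One detour at each collider |
| Affected nodes suffice | Recursive five-part case analysis of paths | One Schur complement |

## 2 RELATED WORK

**Estimating changes between causal models.** Wang et al. [2018], Ghoshal et al. [2021], and Varici et al. [2021] use invariances of linear SEMs to locate changes when all variables are observed. Discarding nodes whose rows of the precision difference vanish is already a step in Ghoshal et al. [2021]. Bystrova and Devijver [2026] give a graphical condition for the invariance of regression coefficients in fully observed models and assume its converse. Yang et al. [2024] handle latent targets by recovering the exogenous noises. The algorithm studied here, and the idea of testing a node on the set of its affected ancestors, are due to Varici et al. [2022].

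**Walk expansions in linear models.** Expanding covariances over paths goes back to Wright [1934]. Malioutov et al. [2006] use infinite walk sums for undirected Gaussian models. Draisma et al. [2013] prove that the trek expansion of a covariance minor is free of cancellation, and Draisma [2018] notes that this persists for unit noise variances. Our Lemma 1 is an elementary counterpart for marginal precision matrices. Its starting point is the latent projection of a linear system, which Zhao [2024] uses to show that separation implies conditional independence.

**Separation by walks.** We follow Shachter [1998] and Koster [2002] in describing $d$-separation by walks. Our Lemma 3 is a walk version of the classical inducing path argument [Verma and Pearl, 1990, Richardson and Spirtes, 2002], and we include its proof.

## 3 PRELIMINARIES

Let $\mathcal D=(\mathbf W,\mathbf E)$ be a DAG whose nodes are split into observed nodes $\mathbf V$ and latent nodes $\mathbf L$. A linear SEM on $\mathcal D$ is

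$$X=B^\top X+\epsilon, \tag{1}$$

where $B_{a,b}$ is the weight of the edge $a\to b$ and is zero for non-edges. The noise has diagonal covariance $\Omega$ with entries $\sigma_i^2>0$. For $S\subseteq\mathbf V$, let $\Theta_S$ be the inverse of the covariance matrix of $X_S$. Its entries are rational functions of the weights, defined for all weights. Such a function vanishes everywhere if it vanishes near the origin. If it is not identically zero, it is nonzero almost everywhere.

Every node counts as its own ancestor. For $U\subseteq\mathbf V$, let $A(U)$ be the set of *observed* ancestors of the nodes in $U$.

**Walks:** A walk may traverse edges in either direction and may repeat nodes and edges. A single node is a walk of length zero. An interior occurrence of a node is a *collider* if both neighboring edges point to it, and a *non-collider* otherwise. A walk is *into* its last node if its last edge points to that node. Distinct nodes $a,b\notin Z$ are $d$-connected given $Z$ if and only if some walk between them has all its colliders in $Z$ and all its non-colliders outside $Z$ [Shachter, 1998, Koster, 2002; see Zhao, 2024, Proposition 6].

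**Maximal Ancestral Graphs:** The maximal ancestral graph (MAG) of a DAG has the non-latent nodes as its vertices. Two vertices are adjacent if no set of other vertices $d$-separates them in the DAG. An edge between $a$ and $b$ has an arrowhead at $b$, written $a\circ\!\!\to b$, if $b$ is not an ancestor of $a$. In that case $a$ is a parent or spouse of $b$ in the MAG.

## 4 PROBLEM STATEMENT

**Soft Intervention Model.** There are $n$ settings with target sets $\mathbf I^{(1)},\dots,\mathbf I^{(n)}$, one of which may be empty. Setting $j$ changes the noise variance of each node in $\mathbf I^{(j)}$ and may replace any of the weights on edges into these nodes. As in Varici et al. [2022], for $j\neq l$ we have $\sigma_i^{(j)}\ne\sigma_i^{(l)}$ exactly when $i\in\mathbf I^{(j)}\cup\mathbf I^{(l)}$.

The graph, the targets, the noise variances, and the choice of which weights are replaced are arbitrary and fixed. *With probability 1* refers to any joint density on the original weights and their replacements. This includes the simulation model of Varici et al. [2022]. By Fubini's theorem, it also covers a joint density on weights and variances.

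**Definition 1 ($\mathcal I$-MAG [Jaber et al., 2020])** *For each pair of distinct settings $j,l$, add to $\mathcal D$ a non-latent node $F_{jl}$ with an edge to every node of $\mathbf I^{(j)}\cup\mathbf I^{(l)}$. The $\mathcal I$-MAG is the MAG of this augmented graph. The neighbors of $F_{jl}$ in it form the set $\mathbf K_{jl}$ of effective intervention targets. For $K\in\mathbf V$, let $\mathsf{ps}(K)\triangleq\{J\in\mathbf V: J\circ\!\!\to K\}$.*

Pairs of settings are processed separately, so we fix the pair $1,2$. Write $F=F_{12}$ and $\mathbf K=\mathbf K_{12}$, and call the children of $F$ the *targets*. Define the precision differences and the set of *affected nodes* by

$$\Delta_S\triangleq\Theta_S^{(1)}-\Theta_S^{(2)},\qquad S_\Delta\triangleq\{v\in\mathbf V:[\Delta_{\mathbf V}]_{v,v}\ne0\}.$$

**Definition 2 (Open Walk)** *Let $S\subseteq\mathbf V$. A walk in the augmented graph is $S$-open if its endpoints lie in $S\cup\{F\}$, its colliders lie in $S$, and its non-colliders lie in $\mathbf W\setminus S$. Let $R(S)$ be the set of nodes of $S$ joined to $F$ by an $S$-open walk.*

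For distinct $a,b\in\mathbf V\cup\{F\}$, the definition of adjacency in the $\mathcal I$-MAG now reads

$$a,b\text{ are adjacent}\iff\text{an }S\text{-open walk joins them whenever }\{a,b\}\cap\mathbf V\subseteq S\subseteq\mathbf V. \tag{2}$$

Indeed, a walk can be trimmed so that $a$ and $b$ occur only at its ends. The added nodes are never colliders, so those other than $a,b$ can be included in any separating set.

**Problem Statement.** Given $S_\Delta$ and the matrices $\Delta_S$ for $S\subseteq S_\Delta$, recover $\mathbf K$. For each $K\in\mathbf K$, also recover the set $\mathsf{ps}(K)\setminus\mathbf K$ of its non-intervened parents and spouses.

## 5 MAIN RESULTS AND ALGORITHM

**Overview.** We expand $\Theta_S$ over open walks, read off which entries of $\Delta_S$ vanish, and apply the result to the algorithm. All proofs are in supplementary material Section A.

**Walk Expansion.** Fix $S\subseteq\mathbf V$. A *leg*, written $a\dashrightarrow s$, is a directed path in $\mathcal D$ of positive length that ends at some $s\in S$ and has no interior node in $S$. Cut an $S$-open walk from $u\in S$ to $v\in S$ at its visits to $S$. Each piece has no collider, so it is one leg or two legs with a common start outside $S$. Since the interior visits to $S$ are colliders, the walk has the unique form

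$$\pi:\quad u\dashrightarrow s_0\dashleftarrow h_1\dashrightarrow s_1\ \cdots\ \dashleftarrow h_m\dashrightarrow s_m\dashleftarrow v, \tag{3}$$

with $m\ge0$, $s_t\in S$, and $h_t\notin S$. Here the first leg may be absent, in which case $u=s_0$. The last leg may be absent too, in which case $v=s_m$. Conversely, every walk of this form is $S$-open.

We say that $\pi$ *turns* at the nodes $s_t$ and $h_t$. Let $e\in\{0,1,2\}$ be the number of the two optional legs that are present. Let $B^\pi$ be the product of the weights along $\pi$, with multiplicity.

**Lemma 1 (Walk Expansion)** *For $u,v\in S$ and all sufficiently small weights,*

$$[\Theta_S]_{u,v}=\sum_\pi c(\pi)B^\pi,\qquad c(\pi)\triangleq(-1)^{m+e}\,\frac{\sigma_{h_1}^2\cdots\sigma_{h_m}^2}{\sigma_{s_0}^2\cdots\sigma_{s_m}^2}, \tag{4}$$

*where $\pi$ ranges over the $S$-open walks from $u$ to $v$. Walks with the same monomial $B^\pi$ have the same coefficient $c(\pi)$, so no terms cancel.*

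### 5.1 THEORETICAL RESULTS

The coefficient of a walk involves only the noise variances at its turns. This determines which entries respond to an intervention.

**Lemma 2** *Let $u,v\in S\subseteq\mathbf V$.*

*(a) If $v\notin R(S)$, then row and column $v$ of $\Delta_S$ are zero.*

*(b) If some $S$-open walk from $u$ to $v$ turns at a target, then $[\Delta_S]_{u,v}\ne0$ with probability 1.*

*(c) If $v\in R(S)$, then $[\Delta_S]_{v,v}\neq0$ with probability 1.*

Together with (2), this already characterizes the effective targets.

**Theorem 1 (cf. Varici et al. [2022, Theorem 1])** *With probability 1, an observed node $v$ belongs to $\mathbf K$ if and only if $[\Delta_S]_{v,v}\ne0$ for every $S\subseteq\mathbf V$ containing $v$.*

To analyze the algorithm, we need to know which sets $S$ to test. The next lemma shows that sets of ancestors suffice.

**Lemma 3** *Let $a\in\mathbf V\cup\{F\}$ and $b\in\mathbf V$ be distinct, and let $U=\{a,b\}\cap\mathbf V$.*

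*(a) If an $A(U)$-open walk joins $a$ and $b$, then they are adjacent in the $\mathcal I$-MAG.*

*(b) If $a\circ\!\!\to b$ and $U\subseteq S\subseteq\mathbf V$, then there is an $S$-open walk from $a$ into $b$.*

*(c) For every $U'\subseteq\mathbf V$, we have $R(A(U'))\subseteq R(\mathbf V)$.*

### 5.2 LEARNING ALGORITHM

As in the original theorem, the precision differences are computed exactly. PreDITEr then performs the following steps for each pair of settings and pools the results.

**Algorithm 1** PreDITEr [Varici et al., 2022], for one pair of settings

1. Compute $S_\Delta$, and compute $\Delta_S$ for every $S\subseteq S_\Delta$.
2. Put $v\in S_\Delta$ in $\hat{\mathbf K}$ unless $[\Delta_S]_{v,v}=0$ for some $S\subseteq S_\Delta$ containing $v$.
3. For $K\in\hat{\mathbf K}$, put $J\in S_\Delta\setminus\hat{\mathbf K}$ in $\widehat{\mathsf{ps}}(K)$ unless $[\Delta_S]_{J,K}=0$ for some $S\subseteq S_\Delta$ containing $J$ and $K$.

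In step 2 we follow the original prose, which takes $v\in S_\Delta$. The original pseudocode loops over $\mathbf V$, where nodes outside $S_\Delta$ would pass the test vacuously.

**Theorem 2 (cf. Varici et al. [2022, Theorem 2])** *With probability 1, for every pair of settings, Algorithm 1 returns $\hat{\mathbf K}=\mathbf K$, and $\widehat{\mathsf{ps}}(K)=\mathsf{ps}(K)\setminus\mathbf K$ for all $K\in\mathbf K$.*

## 6 THE ROLE OF FAITHFULNESS

This section is not used in the proofs. It shows that the qualifier "with probability 1" is needed even under Assumption 1 of Varici et al. [2022].

That assumption concerns the marginal SEM on $S\subseteq\mathbf V$, whose noise variance $\sigma_{S,i}^2$ is the residual variance of $X_i$ regressed on its proper ancestors in $S$. It requires that a change in $\sigma_i$ changes $\sigma_{S,i}$. It also requires that a change in $\sigma_{S,i}$ changes $[\Theta_S]_{i,i}$, as well as $[\Theta_S]_{i,j}$ for each parent $j$ of $i$ in the marginal SEM.

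Take $\mathbf V=\{1,2\}$, one latent node $L$, and

$$X_L=\epsilon_L,\qquad X_1=wX_L+\epsilon_1,\qquad X_2=X_1+X_L+\epsilon_2,$$

with $\sigma_L^2=\sigma_2^2=1$. Intervene on node 1 by changing $(w,\sigma_1^2)$ from $(1,1)$ to $(2,4)$. The observed covariance matrices and the precision difference are

$$\Sigma^{(1)}=\begin{pmatrix}2&3\\3&6\end{pmatrix},\qquad \Sigma^{(2)}=\begin{pmatrix}8&10\\10&14\end{pmatrix},\qquad \Delta_{\mathbf V}=\frac16\begin{pmatrix}5&-1\\-1&0\end{pmatrix}.$$

For both sets $S$ containing node 1, $\sigma^2_{S,1}$ changes from $2$ to $8$. The only zero entry of any $\Delta_S$ is $[\Delta_{\mathbf V}]_{2,2}$, and $\sigma_{\mathbf V,2}^2=3/2$ in both settings. Hence the assumption holds.

However, $F\to1\to2$ is $\{2\}$-open and $F\to1\leftarrow L\to2$ is $\mathbf V$-open. So $2\in\mathbf K$ although $2\notin S_\Delta$, and the conclusions of both theorems fail at these weights.

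## 7 CONCLUSION

We have derived the correctness of PreDITEr from a cancellation-free expansion of marginal precision matrices, a detour argument, and a Schur complement. The proof does not require Gaussian noise, observed targets, or a faithfulness assumption. Like the original theorem, it concerns exact precision differences. It gives no lower bound on the size of their nonzero entries, which a finite-sample guarantee would require.

# Supplementary Material

## A TECHNICAL PROOFS

**Proof of Lemma 1.** Let $H=\mathbf W\setminus S$, and let $\Omega_S,\Omega_H$ be the corresponding blocks of $\Omega$. Define the $S\times S$ matrix $P$ and the $H\times S$ matrix $Q$ by letting entry $(a,s)$ be the sum of $B^\gamma$ over the legs $\gamma$ from $a$ to $s$. Since $\mathcal D$ is acyclic, repeated substitution in (1) eliminates $X_H$ and gives $(I-P)^\top X_S=\epsilon_S+Q^\top\epsilon_H$. Therefore,

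$$\begin{aligned}\Theta_S&=(I-P)\,(\Omega_S+Q^\top\Omega_HQ)^{-1}(I-P)^\top\\&=\sum_{m\ge0}(-1)^m\,(I-P)\,\Omega_S^{-1}\big(Q^\top\Omega_HQ\,\Omega_S^{-1}\big)^m(I-P)^\top,\end{aligned}$$

with absolute convergence for small weights. Multiplying out entry $(u,v)$ gives one term for each walk (3), and that term is $c(\pi)B^\pi$.

Counted with multiplicity, $\pi$ has $e$ edges with tail in $S$ and $2m+e$ edges with head in $S$. So $B^\pi$ determines the sign of $c(\pi)$. It also determines the absolute value, because telescoping along each leg gives

$$|c(\pi)|=\frac1{\sigma_u\sigma_v}\prod_{a\to b\text{ on }\pi}\frac{\sigma_a}{\sigma_b}.\qquad\blacksquare$$

**Proof of Lemma 2.** (a) Consider an $S$-open walk $\pi$ ending at $v$, and suppose that its term in (4) contains a parameter $\sigma_i$ or $B_{k,i}$ of a target $i$. Then either $i$ is some $s_t$, or $i\notin S$ lies on a leg of $\pi$ ending at some $s_t$. Go from $F$ to $i$, down that leg to $s_t$ if necessary, and then along $\pi$ to $v$. By (3), this walk is $S$-open, so $v\in R(S)$. Hence, if $v\notin R(S)$, every term in column $v$ is the same in both settings. That column of the symmetric matrix $\Delta_S$ vanishes for small weights, and therefore for all weights.

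(b) As in the classical argument for generic faithfulness [Spirtes et al., 2000], it suffices to show that the rational function $[\Delta_S]_{u,v}$ is not identically zero. Suppose it is, and give both settings the same weights. Since no terms cancel in (4), comparing coefficients shows that every $S$-open walk from $u$ to $v$ has the same $c(\pi)$ in both settings. With $r_i\triangleq\sigma_i^{(1)}/\sigma_i^{(2)}$, this says

$$r_{h_1}\cdots r_{h_m}=r_{s_0}\cdots r_{s_m}. \tag{5}$$

Take a walk that turns at a target, and any of its legs $h\dashrightarrow s$ between consecutive turns. Traversing this leg three times instead of once gives an open walk with one more turn at $h$ and one more at $s$. Both walks satisfy (5), so $r_h=r_s$. Thus all turns share one ratio $r$, and (5) becomes $r^m=r^{m+1}$. So $r=1$, which is impossible at a target.

(c) Let $\beta=\langle F\to i\cdots v\rangle$ be $S$-open. Define its *reflection* $\bar\beta$ to be the walk that runs along $\beta$ from $v$ to this occurrence of $i$ and then back to $v$. If $\beta$ is a single edge, $\bar\beta$ has length zero and turns at $s_0=i$. Otherwise, the middle node $i$ is a collider on $\bar\beta$ exactly when it is one on $\beta$, and when it is not, both edges point away from it. In every case $\bar\beta$ is $S$-open and turns at the target $i$, so (b) applies. ■

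There are finitely many entries, sets, and pairs of settings. With probability 1, all conclusions of Lemma 2 therefore hold together. We work on this event from now on.

**Proof of Theorem 1.** By (2), $v\in\mathbf K$ if and only if $v\in R(S)$ for every $S\subseteq\mathbf V$ containing $v$. By Lemma 2, $v\in R(S)$ if and only if $[\Delta_S]_{v,v}\ne0$. ■

**Proof of Lemma 3.** We claim that for any $U\subseteq S\subseteq\mathbf V$, an $A(U)$-open walk with endpoints in $S\cup\{F\}$ can be made $S$-open without changing its endpoints or its last edge.

From a non-collider, following the arrows along the walk leads to a collider or to an endpoint other than $F$. So each non-collider is an ancestor of $U$. It lies outside $A(U)$, so it is latent and lies outside $S$. At each collider not in $S$, insert a detour: follow a directed path toward $U$ until it first meets $S$, and return the same way. The resulting walk is $S$-open, which proves the claim.

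The claim and (2) give (a). Taking $S=\mathbf V$ gives (c).

For (b), statement (2) provides an $A(U)$-open walk from $a$ to $b$. If its last edge pointed away from $b$, following the arrows from $b$ would lead to a collider or to $a$. Then $b$ would be a proper ancestor of $a$ or of itself, and both are excluded. So the walk is into $b$, and the claim applies. ■

**Proof of Theorem 2.** By Lemma 2, $S_\Delta=R(\mathbf V)$.

*Affected nodes suffice.* Let $U\subseteq S_\Delta$, and split $A=A(U)$ into $T=A\cap S_\Delta$ and $N=A\setminus S_\Delta$. By Lemma 3(c), no node of $N$ lies in $R(A)$. By Lemma 2(a), the rows and columns of $\Theta_A$ indexed by $N$ are the same in both settings. Hence the subtracted term in the Schur complement

$$\Theta_T=[\Theta_A]_{T,T}-[\Theta_A]_{T,N}\big([\Theta_A]_{N,N}\big)^{-1}[\Theta_A]_{N,T}$$

is the same in both settings, and

$$\Delta_T=[\Delta_{A(U)}]_{T,T},\qquad U\subseteq T\subseteq S_\Delta. \tag{6}$$

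So the algorithm sees every zero of $\Delta_{A(U)}$ whose indices lie in $U$.

*Targets.* If $v\in\mathbf K$, Theorem 1 shows that $v\in S_\Delta$ and that step 2 accepts $v$. If $v\in S_\Delta\setminus\mathbf K$, then $v\notin R(A(\{v\}))$ by Lemma 3(a). Row $v$ of $\Delta_{A(\{v\})}$ is then zero by Lemma 2(a), and step 2 rejects $v$ by (6). Thus $\hat{\mathbf K}=\mathbf K$.

*Parents and spouses are accepted.* Let $K\in\mathbf K$ and $J\in\mathsf{ps}(K)\setminus\mathbf K$, and let $S\subseteq\mathbf V$ contain both. Lemma 3(b) gives $S$-open walks $\alpha$ from $J$ into $K$ and $\beta$ from $F$ into $K$. Joining them at the collider $K$ shows that $J\in R(S)$, and the choice $S=\mathbf V$ gives $J\in S_\Delta$. Moreover, $\alpha$ followed by the reflection $\bar\beta$ is an $S$-open walk from $J$ to $K$ that turns at a target. (If $\bar\beta$ has length zero, that target is $K$, the last turn of $\alpha$.) By Lemma 2(b), $[\Delta_S]_{J,K}\ne0$ for every such $S$, so step 3 accepts $J$.

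*Other nodes are rejected.* Let $K\in\mathbf K$ and $J\in S_\Delta\setminus\mathbf K$ with $J\notin\mathsf{ps}(K)$, and put $A=A(\{J,K\})$. If $K$ is an ancestor of $J$, then $A=A(\{J\})$, and we have seen that row $J$ of $\Delta_A$ is zero. Otherwise $J$ and $K$ are not adjacent, so by Lemma 3(a) no $A$-open walk joins them. Lemma 1 then gives $[\Theta_A]_{J,K}=0$ in both settings. In either case $[\Delta_A]_{J,K}=0$, and step 3 rejects $J$ by (6). ■
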